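\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bO}{\boldsymbol{\Omega}}

\begin{document}

\title{Competitive Privacy among Many Operators:\\ The Gaussian
Rate-Distortion-Leakage Tradeoff Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grid operators that exchange measurements improve one another's state
estimates, but they also disclose their own states. For two regional
transmission organizations (RTOs) with scalar linear Gaussian measurements,
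the tradeoff among rate, distortion and leakage has a closed form. This paper
shows that, with public communication and an arbitrary number of RTOs, the
tradeoff cannot be computed. No algorithm, given a network and weights with
rational entries, approximates the least weighted sum of distortions and
leakages to within a fixed additive error. The same holds with rates in place
of leakages. As a consequence, the rate-distortion region of quadratic
Gaussian multiterminal source coding is also uncomputable when the number of
encoders is part of the input. The main step is an outer bound for networks
made of large clusters, which assigns $n\times n$ matrices to every
interactive code of blocklength $n$. For suitable networks these matrices act
as quantum measurements in a nonlocal game, and the theorem
$\mathrm{MIP}^{*}=\mathrm{RE}$ applies.
\end{abstract}

\section{Introduction}

An interconnected power system is run by many regional transmission
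organizations (RTOs). The measurements of each RTO depend on the states of the
others, so accurate estimation requires an exchange of data. The RTOs are also
competitors, and each would like the exchange to reveal little about its own
state. The basic question is how much must be revealed, and how much must be
transmitted, to reach a given accuracy.

\textit{Competitive Privacy}: Sankar, Kar, Tandon and Poor \cite{SKTP} posed
this question for $M$ RTOs with independent Gaussian states and noisy linear
measurements. They answered it for $M=2$, where one Wyner-Ziv message in each
direction is optimal. They left open the tradeoff for more RTOs, and asked how
close one can come to the optimum without long blocks. Sankar and Poor
\cite{SP} formulated the problem for many agents that broadcast to one
another. For a symmetric network they gave inner and outer bounds that do not
meet, and they called for tighter outer bounds. Later work treated incentives
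\cite{BSP} and general sources \cite{MS} for two agents.

\textit{Distributed Source Coding}: Without the privacy constraint, the model
is closely related to the multiterminal source coding problem of Berger and
Tung \cite{Berger,Tung}. For Gaussian sources and squared error, the rate
region is known for the CEO problem \cite{Oohama,PTR}, for two encoders
\cite{WTV}, and for many-help-one problems with a tree structure \cite{TVW}.
Scalar Gaussian test channels are optimal in all of these cases. They are not
optimal in general, since lattice codes can do better \cite{KP}. The region
for a general covariance matrix has remained open.

\textit{Computability}: A useful characterization of a region should allow it
to be evaluated to any desired accuracy. Several exact feasibility questions
about network codes and entropy vectors are undecidable \cite{Li,KY}, and a
recent preprint on channel coding \cite{GN}, which we do not use, shows that
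Gaussian network capacity is uncomputable. We know of no earlier result of
this kind for a quadratic Gaussian source coding problem. Our source of
hardness is the theorem of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}
that the entangled value of a nonlocal game cannot be approximated.

\textit{Contributions}: We show that the $M$-RTO problem has no computable
solution that covers all $M$. This holds for the utility-privacy tradeoff with
unlimited rates, for the rate-distortion tradeoff with no privacy constraint,
and for the Gaussian problem of Berger and Tung. All states and measurements
are scalar, and all noise variances are positive. We also show that the
blocklength needed to approach the utility-privacy optimum has no computable
bound.

The reason can be described in terms of linear codes. In the networks that we
construct, an RTO does best by disclosing some subspace of its block of $n$
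measurements accurately and the complementary subspace coarsely. The total
cost then depends on the overlaps between the subspaces chosen by different
RTOs, in the same way that the value of a nonlocal game depends on the
players' measurements. The main work is to prove that nonlinear and
interactive codes gain almost nothing over these linear codes, uniformly in
$n$. That proof borrows two known devices. One is an auxiliary Gaussian
observation that creates conditional independence \cite{Ozarow,WTV}. The other
is a weak side observation of random strength \cite{Montanari}. The final
passage from games to graphs follows \cite{MRV}; see \cite{MSSV} for a
gap-preserving version.

Section~\ref{SecMM} gives the model and the metrics. Section~\ref{SecMR}
states and proves the results, and Section~\ref{SecCR} discusses what remains
open.

\section{Model and Metrics}\label{SecMM}

\subsection{Model}

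We use the model of \cite{SKTP}. RTO $m$ has state $X_m$ and measurement
\begin{equation}
Y_m=\sum_{j=1}^{M}H_{m,j}X_j+Z_m,\qquad m=1,\ldots,M, \label{model}
\end{equation}
where the variables $X_m\sim\mathcal{N}(0,1)$ and
$Z_m\sim\mathcal{N}(0,\sigma_m^2)$ are mutually independent. A \emph{network}
is specified by $M$, a rational matrix $H$ with unit diagonal, and positive
rational noise variances. The system is sampled independently $n$ times, and
RTO $m$ observes $Y_m^n$. Logarithms are natural.

\subsection{Metrics}

\textit{Utility}: The utility of RTO $m$ is measured by the mean square error
$D_m$ with which it estimates its own state.

\textit{Privacy}: The leakage $L_{m,l}$ is the mutual information per sample
between the state of RTO $m$ and everything that RTO $l$ observes.

\subsection{Communication Protocol}

Communication is by public broadcast, as in \cite{SP}. A code of blocklength
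$n$ runs for a finite number $K$ of rounds. In each round the RTOs speak in
turn. Each announces an index from a fixed finite set, computed from its
measurements, its independent private randomness and the earlier
announcements. Let $J$ be the transcript, and let $\mathcal{J}_m$ be the
product of the index sets of RTO $m$. At the end, RTO $m$ forms an estimate
$\hat X_m^n$ from $(J,Y_m^n)$. We set
\begin{equation}
R_m=\frac1n\log|\mathcal{J}_m|,\qquad
D_m=\frac1n\E|X_m^n-\hat X_m^n|^2,\qquad
L_{m,l}=\frac1n I(X_m^n;J,Y_l^n)\quad(l\ne m).
\end{equation}

\begin{definition}
The rate-distortion-leakage (RDL) region is the closure of the set of tuples
that are componentwise at least the tuple $(R,D,L)$ of some code. For
nonnegative rational weights, we call
\[
\sum_m\lambda_mD_m+\sum_{m\ne l}\mu_{m,l}L_{m,l}
\qquad\text{and}\qquad
\sum_m\lambda_mD_m+\sum_m\mu_mR_m
\]
a \emph{privacy cost} and a \emph{communication cost}. Their infima over the
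RDL region are denoted by $C^L$ and $C^R$. The infimum of the privacy cost
over codes of blocklength $n$ is $C_n^L$, so that $C^L=\inf_nC_n^L$.
\end{definition}

The values $C^L$ give the supporting hyperplanes of the utility-privacy region
of \cite{SKTP,SP}. The values $C^R$ give those of the rate-distortion region.

\section{Main Results}\label{SecMR}

For a square matrix $A$ of size $n$, write
$\tau(A)=n^{-1}\operatorname{tr}A$. For random vectors in $\mathbb{R}^n$,
write $\langle x,y\rangle=n^{-1}\E[x^Ty]$ and $\|x\|^2=\langle x,x\rangle$.
For a fixed or random $n\times n$ matrix, write $\|A\|^2=\E\,\tau(AA^T)$.

\subsection{Uncomputability of the RDL Tradeoff}

Let $G$ be a graph on $N$ vertices with adjacency matrix $B$. For orthogonal
projections $\Pi_1,\ldots,\Pi_N$ on $\mathbb{R}^n$, let
\begin{equation}
f_G(\Pi)=\sum_u\tau(\Pi_u)-\sum_{u,v}B_{uv}\,\tau(\Pi_u\Pi_v). \label{fG}
\end{equation}
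Let $\alpha_n(G)\in[0,N]$ be the maximum of $f_G$, and let
$\alpha_\infty(G)=\sup_n\alpha_n(G)$. The number $\alpha_1(G)$ is the
independence number of $G$. Our first theorem realizes the whole sequence
$\alpha_n(G)$ in one network.

\begin{theorem}\label{ThGraph}
Given a graph $G$ and a rational $\delta>0$, one can compute a network, a
privacy cost, a communication cost and a rational number $C_0$ such that
\[
\big|C_n^L-C_0+\alpha_n(G)\big|\le\delta\quad\text{for every }n\ge1,
\qquad\text{and}\qquad
\big|C^R-C_0+\alpha_\infty(G)\big|\le\delta .
\]
The upper bounds on $C_n^L$ and $C^R$ are obtained with one-round codes.
\end{theorem}

\begin{theorem}\label{ThMain}
No algorithm performs any of the following tasks for all networks and all
privacy costs.
\begin{enumerate}
\item[(a)] Output a rational number within $1$ of $C^L$.
\item[(b)] List a sequence of rational numbers whose supremum is $C^L$.
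\item[(c)] Output an integer $n_0$ with $\min_{n\le n_0}C_n^L\le C^L+1$.
\end{enumerate}
Tasks (a) and (b) are also impossible for communication costs and $C^R$. All
of this remains true if the number of rounds is fixed at any $K\ge1$.
\end{theorem}

In the problem of Berger and Tung, $M$ encoders observe the components of a
memoryless Gaussian source $(Y_1,\ldots,Y_M)$. Encoder $m$ sends one message
of rate $R_m$ to a single decoder, which reproduces each $Y_m$ with mean
square error $D'_m$.

\begin{theorem}\label{ThBT}
No algorithm, given $M$, a rational positive definite covariance matrix and
nonnegative rational weights, outputs a rational number within $1$ of the
infimum of $\sum_m(\lambda_mD'_m+\mu_mR_m)$ over the rate-distortion region of
this problem.
\end{theorem}

\begin{remark}
Since the weights can be scaled, the error $1$ can be replaced by any
constant. Part (a) excludes every formula, single-letter or otherwise, that
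covers all networks and can be evaluated to a prescribed accuracy. Part (b)
excludes every computable sequence of outer bounds that converges to the
region for all networks.
\end{remark}

\subsection{An Outer Bound for Clustered Networks}\label{SecOuter}

Consider $N$ clusters of $k$ agents each, where $k$ is a perfect square. Agent
$i=(u,l)$ is member $l$ of cluster $u$. At each time, the $kN$ measurements
are zero-mean Gaussian with inverse covariance
\begin{equation}
P=pI+\frac1k\,\Delta\otimes\mathbf{1}_k\mathbf{1}_k^T, \label{P}
\end{equation}
where $p>0$ and $\Delta$ is an $N\times N$ positive definite matrix. In
particular, each measurement has variance at most $1/p$. From now on we omit
the superscript $n$ on blocks, and we write $Y_{-i}$ and $Y_{-ij}$ for the
blocks of all agents other than those named.

The agents run a protocol as in Section~\ref{SecMM}. Additional speakers that
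hold only private randomness may take part. Let
$\bar Y_u=k^{-1/2}\sum_lY_{(u,l)}$ and $\bar Y_a=\sum_ua_u\bar Y_u$ for
$a\in\mathbb{R}^N$. Define
\[
d_i=\|Y_i-\E[Y_i|J]\|^2,\qquad
d(a)=\|\bar Y_a-\E[\bar Y_a|J]\|^2,\qquad
h_i(r)=\frac1nh(Y_i+\sqrt r\,Q\,|\,J)-\frac12\log2\pi e,
\]
where $Q$ is an independent standard Gaussian vector. The function $h_i$ is
nondecreasing.

For positive semidefinite $n\times n$ matrices $S_1,\ldots,S_N$, let $\bS$ be
the block diagonal matrix that they form. Put $\bD=\Delta\otimes I_n$,
$\bG=\bD^{-1}$, $\ba=a\otimes I_n$ and
\begin{equation}
\bO(S)=(I+\bS\bD)^{-1}\bS=\bG-\bG(\bG+\bS)^{-1}\bG . \label{Omega}
\end{equation}
This equals $(\bS^{-1}+\bD)^{-1}$ when $\bS$ is invertible. The operator norm
of $(I+\bS\bD)^{-1}=\bG(\bG+\bS)^{-1}$ is at most the condition number of
$\Delta$. By the resolvent identity, $\bO$ is therefore Lipschitz in the
Frobenius norm, with a constant that does not depend on $n$.

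\begin{theorem}\label{ThOuter}
Given rational $p>0$, $\Delta\succ0$ and $\eta>0$, one can compute $k_0$ with
the following property. For every perfect square $k\ge k_0$, every $n$ and
every protocol, there are random positive semidefinite $n\times n$ matrices
$S_1,\ldots,S_N$ such that, for all $u$, $r>0$ and $a\in\mathbb{R}^N$,
\begin{align}
\frac1k\sum_ld_{(u,l)}&\ge\E\,\tau(S_u), \label{o1}\\
\frac1k\sum_lh_{(u,l)}(r)&\le\frac12\,\E\,\tau\big(\log(S_u+rI)\big)+\eta,
\label{o2}\\
d(a)&\ge\E\,\tau\big(\ba^T\bO(S)\,\ba\big)-\eta|a|^2. \label{o3}
\end{align}
\end{theorem}

\begin{remark}
The map $\bO$ is concave, so Jensen's inequality does not allow $S_u$ to be
replaced by the scalar $\tau(S_u)$ in (\ref{o3}). This is the point at which
the usual reduction to a single letter fails.
\end{remark}

\begin{IEEEproof}
Let $\gamma=p\eta$. In this proof, the constants in $O(\cdot)$ can be computed
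from $(p,\Delta,\eta)$. They do not depend on $k$, $n$ or the protocol.

We use two standard properties of public discussion. First, the probability of
a transcript given the measurements is a product of one factor for each
speaker. Hence the density of the measurements given $J$ has the form
\begin{equation}
\exp\Big(-\frac12\sum_{i,j}P_{ij}\,y_i^Ty_j\Big)\prod_i\varphi_{i,J}(y_i).
\label{rect}
\end{equation}
Second, suppose that each message is a function of the earlier messages, a
variable $T$, and one of two variables $U$ and $U'$. The chain rule, applied
to one message at a time, gives \cite{Maurer}
\begin{equation}
I(U;U'|J,T)\le I(U;U'|T). \label{dep}
\end{equation}
When we apply (\ref{dep}), private randomness is included in $U$ and $U'$.

\textit{Side observations}: For each $i$, draw $c_i$ uniformly from
$[\gamma,2\gamma]$ and a standard Gaussian vector $Q_i$, independently of
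everything else. Let $W_i=(c_i,\;c_iY_i+\sqrt{c_i}\,Q_i)$. The I-MMSE relation
\cite{GSV} states that the mutual information between a vector and such an
observation of strength $c$ is half the integral of the minimum mean square
error over strengths in $[0,c]$. Apply it given $(J,Y_{\mathcal{T}})$ and
given $(J,Y_{-i})$, where $\mathcal{T}$ is a set of agents not containing $i$.
The two mutual informations differ by at most
$I(Y_i;Y_{-i}|J,Y_{\mathcal{T}})$, and the difference of the two errors is
nonnegative at every strength. Together with (\ref{dep}), this gives
\begin{equation}
\big\|\E[Y_i|J,Y_{-i},W_i]-\E[Y_i|J,Y_{\mathcal{T}},W_i]\big\|^2
\le\frac{2}{\gamma n}I(Y_i;Y_{-i}|Y_{\mathcal{T}})
=\begin{cases}
O(k^{-1}),&\mathcal{T}=\emptyset,\\
O(k^{-2}),&Y_{\mathcal{T}}=Y_{-ij}.
\end{cases} \label{weak}
\end{equation}
Indeed, $P\succeq pI$ implies that $\frac2nI(Y_i;Y_{-i}|Y_{\mathcal{T}})$ is
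at most $\log(P_{ii}/p)$ in the first case and at most $\log(1+P_{ij}^2/p^2)$
in the second.

\textit{The matrices}: Let $Y$ denote all the measurements. We average two
conditional covariance matrices over the side observation, keeping $(Y,J)$
fixed:
\[
\Sigma_i=\E\big[\Cov(Y_i|J,Y_{-i},W_i)\,\big|\,Y,J\big],\qquad
\tilde\Sigma_i=\E\big[\Cov(Y_i|J,W_i)\,\big|\,Y,J\big],\qquad
S_u=\frac1k\sum_l\tilde\Sigma_{(u,l)}.
\]
Note that $\tilde\Sigma_i$ is a function of $(Y_i,J)$ only.

The Jacobian of a conditional mean of $Y_i$ with respect to the observation
$c_iY_i+\sqrt{c_i}Q_i$ is the corresponding conditional covariance. Gaussian
integration by parts in $Q_i$ therefore gives
\[
\Sigma_i=\E\big[c_i^{-1/2}\,\E[Y_i|J,Y_{-i},W_i]\,Q_i^T\,\big|\,Y,J\big],
\qquad
\tilde\Sigma_i=\E\big[c_i^{-1/2}\,\E[Y_i|J,W_i]\,Q_i^T\,\big|\,Y,J\big].
\]
Bessel's inequality gives $\|\E[xQ_i^T|Y,J]\|\le\|x\|$ for every random vector
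$x$. Using (\ref{weak}), we obtain
\begin{equation}
\|\Sigma_i\|,\ \|\tilde\Sigma_i\|\le(p\gamma)^{-1/2},\qquad
\|\Sigma_i-\tilde\Sigma_i\|=O(k^{-1/2}). \label{sig}
\end{equation}

\textit{Proof of (\ref{o1}) and (\ref{o2})}: The quantity
$\E\,\tau(\tilde\Sigma_i)$ is the error in estimating $Y_i$ from $(J,W_i)$,
which is at most $d_i$. This gives (\ref{o1}). Conditioning on $W_i$ lowers
$h_i(r)$ by at most $n^{-1}I(Y_i;W_i)\le\gamma/p=\eta$. The Gaussian
distribution maximizes entropy for a given covariance, so
\[
h_i(r)\le\tfrac12\,\E\,\tau\big(\log(\Cov(Y_i|J,W_i)+rI)\big)+\eta .
\]
Concavity of $\log\det$ now gives (\ref{o2}).

\textit{An identity for pairs}: Let $\xi_i=Y_i-\E[Y_i|J,Y_{-i},W_i]$. Fix
$i\ne j$, and let $A$ and $A'$ be $n\times n$ matrices of operator norm $O(1)$
that are functions of $(J,Y_{-ij})$. We claim that
\begin{equation}
\langle A\xi_i,A'\xi_j\rangle
=P_{ij}\,\E\,\tau\big(A\Sigma_i\Sigma_jA'^T\big)+O(k^{-3/2}). \label{pair}
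\end{equation}

Write $P_{ij}=s\theta$, with $s=\pm1$ and $0\le\theta=O(k^{-1})$. Take a new
independent standard Gaussian vector $Q_0$, and let
\[
\mathcal{F}=(J,Y_{-ij},W_i,W_j),\qquad W_0=\theta(Y_i-sY_j)+\sqrt\theta\,Q_0 .
\]
The likelihood of $W_0$ cancels the term $y_i^Ty_j$ in (\ref{rect}). Hence
$Y_i$ and $Y_j$ are independent given $(\mathcal{F},W_0)$. Define
\[
e_i=Y_i-\E[Y_i|\mathcal{F}],\qquad x_i=e_i-\xi_i,\qquad
z_i=\E[Y_i|J,Y_{-i},W_i,W_0]-\E[Y_i|J,Y_{-i},W_i],
\]
and define $e_j,x_j,z_j$ in the same way. The vector $\xi_i$ has mean zero
given $(\mathcal{F},Y_j)$, and $e_j$ is a function of $(\mathcal{F},Y_j)$. The
same holds with $i$ and $j$ exchanged. Therefore
\[
\E[x_ix_j^T|\mathcal{F}]
=\E[e_ie_j^T|\mathcal{F}]+\E[\xi_i\xi_j^T|\mathcal{F}].
\]
By the conditional independence,
$x_i+z_i=\E[Y_i|\mathcal{F},W_0]-\E[Y_i|\mathcal{F}]$, and the law of total
covariance gives
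$\E[e_ie_j^T|\mathcal{F}]=\E[(x_i+z_i)(x_j+z_j)^T|\mathcal{F}]$. It follows
that
\begin{equation}
\langle A\xi_i,A'\xi_j\rangle=-\langle Az_i,A'z_j\rangle
-\langle Ax_i,A'z_j\rangle-\langle Az_i,A'x_j\rangle . \label{three}
\end{equation}

We have $\|x_i\|^2=\|e_i\|^2-\|\xi_i\|^2$. Removing $W_j$ from $\mathcal{F}$
can only increase this difference, so $\|x_i\|=O(k^{-1})$ by (\ref{weak}).
Given $Y_{-i}$, the pair $(W_i,W_0)$ is equivalent to one observation of $Y_i$
with strength $c_i+\theta$ and noise
\[
Q_i'=\frac{\sqrt{c_i}\,Q_i+\sqrt\theta\,Q_0}{\sqrt{c_i+\theta}} .
\]
Let $m(c)\le1/p$ be the error in estimating $Y_i$ from $(J,Y_{-i})$ and an
observation of strength $c$. Then
\[
\|z_i\|^2=\frac1\gamma\int_\gamma^{2\gamma}\big(m(c)-m(c+\theta)\big)\,dc
\le\frac{\theta}{p\gamma}.
\]
Thus the last two terms of (\ref{three}) are $O(k^{-3/2})$.

For the first term, let $F(c,q)$ be the value of
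$\E[Y_i|J,Y_{-i},cY_i+\sqrt c\,Q]$ when $Q=q$. It also depends on $(Y,J)$,
which we hold fixed. Then $z_i=F(c_i+\theta,Q_i')-F(c_i,Q_i)$. Expand $F$ in
Hermite polynomials of $q$:
\[
F(c,q)=F_0(c)+\sqrt c\,F_1(c)\,q+(\text{terms of degree at least }2).
\]
For $c\ge\gamma$ we have $\|F_0(c)\|\le p^{-1/2}$ and
$\|F_1(c)\|\le(p\gamma)^{-1/2}$, and the remaining terms together have norm at
most $p^{-1/2}$. The integration by parts formula says that $\Sigma_i$ is the
average of $F_1$ over $[\gamma,2\gamma]$.

Averaging over $Q_i$ turns a Hermite polynomial of degree $t$ in $Q_i'$ into
the same polynomial in $Q_0$, multiplied by $(\theta/(c_i+\theta))^{t/2}$.
Hence
\[
\E[z_i|Y,J,Q_0,c_i]=F_0(c_i+\theta)-F_0(c_i)
+\sqrt\theta\,F_1(c_i+\theta)\,Q_0+O(\theta),
\]
where the error is measured in $\|\cdot\|$. Now average over $c_i$. Shifting
the interval $[\gamma,2\gamma]$ by $\theta$ changes the averages of $F_0$ and
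$F_1$ by $O(\theta)$. The same argument applies to $j$ with $-sQ_0$ in place
of $Q_0$. Therefore
\[
\E[z_i|Y,J,Q_0]=\sqrt\theta\,\Sigma_iQ_0+O(\theta),\qquad
\E[z_j|Y,J,Q_0]=-s\sqrt\theta\,\Sigma_jQ_0+O(\theta).
\]
Given $(Y,J,Q_0)$, the vectors $z_i$ and $z_j$ are independent, because they
are functions of $(c_i,Q_i)$ and $(c_j,Q_j)$ respectively. So
$\langle Az_i,A'z_j\rangle
=-s\theta\,\E\,\tau(A\Sigma_i\Sigma_jA'^T)+O(k^{-3/2})$, and (\ref{pair})
follows from (\ref{three}).

\textit{Proof of (\ref{o3})}: We may assume $|a|=1$. We first estimate $S_u$
from a small sample of the agents. For a set $\Lambda\subset\{1,\ldots,k\}$ of
size $\sqrt k$, let
\[
S_u'=\frac1{\sqrt k}\sum_{l\in\Lambda}\tilde\Sigma_{(u,l)},\qquad
S_u''=\frac1k\sum_{l\notin\Lambda}\Sigma_{(u,l)}.
\]
If $\Lambda$ is chosen uniformly at random, then (\ref{sig}) shows that
$\sum_u\|S_u'-S_u\|^2$ has mean $O(k^{-1/2})$. Fix a set $\Lambda$ that does
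at least this well. By (\ref{sig}) again, $S_u$, $S_u'$ and $S_u''$ have norm
$O(1)$ and are within $O(k^{-1/4})$ of one another. Define
\[
\bA=(A_1,\ldots,A_N)=\ba^T(I+\bS'\bD)^{-1},\qquad
\chi=\frac1{\sqrt k}\sum_u\sum_{l\notin\Lambda}A_u\,\xi_{(u,l)}.
\]
The blocks $A_u$ have operator norm $O(1)$. They are functions of $J$ and of
the measurements with $l\in\Lambda$.

For $i=(u,l)$ with $l\notin\Lambda$, the vector $A_u\xi_i$ has mean zero given
$(J,Y_{-i})$. Moreover $\langle Y_i,A_u\xi_i\rangle=\E\,\tau(A_u\Sigma_i)$ and
$\|A_u\xi_i\|^2=\E\,\tau(A_u\Sigma_iA_u^T)$. For $j\ne i$ in cluster $v$, we
apply (\ref{pair}) with $P_{ij}=\Delta_{uv}/k$. Summing gives
\begin{align*}
\langle\bar Y_a-\E[\bar Y_a|J],\,\chi\rangle&=\E\,\tau(\bA\bS''\ba),\\
\|\chi\|^2&=\E\,\tau\big(\bA(\bS''+\bS''\bD\bS'')\bA^T\big)+O(k^{-1/2}).
\end{align*}
In the second line there are $O(k^2)$ pairs, each contributing an error
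$k^{-1}O(k^{-3/2})$. The terms with $i=j$, which we added to complete the
product $\bS''\bD\bS''$, contribute $O(k^{-1})$.

Now use $\|x\|^2\ge2\langle x,\chi\rangle-\|\chi\|^2$ with
$x=\bar Y_a-\E[\bar Y_a|J]$. By the Cauchy-Schwarz inequality, replacing
$\bS''$ by $\bS'$ costs $O(k^{-1/4})$. Since $\bA(I+\bS'\bD)=\ba^T$, we obtain
\[
d(a)\ge\E\,\tau(\bA\bS'\ba)-O(k^{-1/4})
=\E\,\tau\big(\ba^T\bO(S')\ba\big)-O(k^{-1/4}).
\]
As $\bO$ is Lipschitz, we may replace $S'$ by $S$. Choosing $k_0$ so that the
total error is at most $\eta$ proves (\ref{o3}).
\end{IEEEproof}

\subsection{From Graphs to Networks}

We first design a function of $S_1,\ldots,S_N$ whose minimum encodes
$\alpha_n(G)$. We then build a network and show that this minimum is close to
its optimal cost.

\begin{IEEEproof}[Proof of Theorem \ref{ThGraph}]
In this proof, the constants in $O(\cdot)$ can be computed from $G$ alone.

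\textit{A function with two minima}: Let $p=1/100$ and
\[
\phi(s)=ps-\omega\log s+\frac{s}{1+s},\qquad s>0 .
\]
Then $s\phi'(s)=\psi(s)-\omega$, where $\psi(s)=ps+s/(1+s)^2$. We have
$\psi'(s)=p-(s-1)/(1+s)^3$. The last fraction increases up to $s=2$, where it
equals $1/27>p$, and then decreases to $0$. Thus $\psi$ rises from $0$, falls,
and rises again to infinity.

For $\omega$ strictly between the two critical values of $\psi$, the function
$\phi$ has exactly two local minima $s_0<s_1$, and both are nondegenerate. The
difference $\phi(s_1)-\phi(s_0)$ is positive near the lower critical value and
negative near the upper one. Its derivative in $\omega$ is
$-\log(s_1/s_0)<0$. Fix the unique $\omega$ at which it vanishes. The numbers
$\omega$, $s_0$ and $s_1$ are absolute constants that can be computed by
bisection. Also $0<\omega<2p+1/4<1$, and so $s_1<1/p$.

Let $t_0=s_0/(1+s_0)$, $t_1=s_1/(1+s_1)$ and $w=t_1-t_0$. Since $\phi$ tends
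to infinity at both ends of its domain, there is an absolute constant
$\kappa>0$ such that
\begin{equation}
\phi(s)-\phi(s_0)\ge\kappa\,
\operatorname{dist}\Big(\frac{s}{1+s},\{t_0,t_1\}\Big)^2
\qquad\text{for all }s>0. \label{well}
\end{equation}

\textit{A matrix cost}: Let $0<\epsilon\le1/(2N)$ be rational, and put
$\Delta=I-\epsilon B$ and $b_u=t_0\deg(u)+w/2$. Then
$\frac12I\preceq\Delta\preceq\frac32I$ and $\epsilon b_u<1/2$. For positive
definite $S_1,\ldots,S_N$, let $\Omega_{uv}$ be the blocks of $\bO(S)$ and set
\[
\Phi(S)=\sum_u\tau(pS_u-\omega\log S_u)
+\sum_u\big(\tfrac12-\epsilon b_u\big)\tau(\Omega_{uu})
+\frac12\sum_{u,v}\tau(\Omega_{uv}).
\]
Let $T_u=S_u(I+S_u)^{-1}$, so that $0\prec T_u\prec I$. The matrix $\bO(S)$ is
the inverse of $\operatorname{diag}(T_u^{-1})-\epsilon B\otimes I_n$. Its
Neumann series gives, uniformly in $S$ and $n$,
\[
\Phi(S)=\sum_u\tau(\phi(S_u))
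+\epsilon\Big[\frac12\sum_{u,v}B_{uv}\tau(T_uT_v)-\sum_ub_u\tau(T_u)\Big]
+O(\epsilon^2).
\]
Round each eigenvalue of $T_u$ to the nearer of $t_0$ and $t_1$, and let
$\beta_u$ be the norm of the change in $T_u$. By (\ref{well}), the first sum
falls by at least $\kappa\sum_u\beta_u^2$. The bracket changes by
$O(\sum_u\beta_u)$. So rounding raises $\Phi$ by at most $O(\epsilon^2)$.

After rounding, $T_u=t_0I+w\Pi_u$ for a projection $\Pi_u$, and every tuple of
projections arises in this way. By the choice of $b_u$, the bracket then
equals a constant minus $\frac12w^2f_G(\Pi)$. Hence
\begin{equation}
\inf_S\Phi(S)=\Phi_0-\tfrac12\epsilon w^2\alpha_n(G)+O(\epsilon^2),
\label{Phi}
\end{equation}
where $\Phi_0$ is computable and does not depend on $n$. The same estimate
holds for the infimum over matrices $S_u$ with eigenvalues in $\{s_0,s_1\}$.

\textit{The network}: Let $\eta=\epsilon^2$. Choose a perfect square
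$k\ge\max(k_0,10^4/\eta)$, with $k_0$ from Theorem~\ref{ThOuter}, and define
$P$ by (\ref{P}). Choose a rational $\rho>0$ with
$100<\rho^{-2}\le100+\eta$. Since $1/P_{ii}\le(P^{-1})_{ii}\le100$ and
$P_{ii}=p+1/k$, we have
\[
r_i:=\rho^{-2}-(P^{-1})_{ii}\in(0,2\eta].
\]

The network has $kN$ \emph{senders}, indexed by $i=(u,l)$, and further RTOs
called \emph{receivers}, indexed by $j$. Both kinds are allowed to speak.
Using the subscript $\mathrm{s}$ for vectors indexed by the senders, we set
\[
Y_{\mathrm s}=\rho P^{-1}X_{\mathrm s}+\sum_jg_jX_j+Z_{\mathrm s},\qquad
Y_j=X_j+Z_j .
\]
The noise variance is $\rho_0$ at the senders and $\sigma^2$ at the receivers.
Let $V$ denote the measurements of all receivers. Given $V$, each $X_j$ has
variance $\nu=\sigma^2/(1+\sigma^2)$.

There is one receiver for each of the $kN+N+1$ linear functions $Y_i$,
$\bar Y_u$ and $\sum_u\bar Y_u$. If its function is $a_j^TY_{\mathrm s}$, we
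put $g_j=\rho_0P^{-1}a_j$. Since $P\succ\rho^2I$, we can choose a rational
$\rho_0\in(0,1)$ so small that
\[
P^{-1}-\rho^2P^{-2}-\rho_0I-\sum_jg_jg_j^T\succ0 .
\]
We add $4kN$ more receivers, so that $M=6kN+N+1$, and set
$\sigma^2=M/(\eta\rho_0^2)$. Every rational positive definite matrix of size
$kN$ is a sum of $4kN$ matrices $gg^T$ with $g$ rational, by the $LDL^T$
factorization and the four-square theorem. We can therefore choose the vectors
$g_j$ of the added receivers so that
\[
\Cov(Y_{\mathrm s}|V)=\rho^2P^{-2}+\nu\sum_{\text{all }j}g_jg_j^T+\rho_0I
=P^{-1}.
\]
Dividing each $Y_i$ by $\rho(P^{-1})_{ii}$ gives $H$ a unit diagonal and
changes no cost, so this is a network in the sense of Section~\ref{SecMM}. We
keep the unscaled measurements below.

Let $\tilde Y_{\mathrm s}=Y_{\mathrm s}-\E[Y_{\mathrm s}|V]$. Linear
regression gives
\begin{equation}
X_i=\rho\big(\tilde Y_i+\sqrt{r_i}\,Q_i^{*}\big),\qquad
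X_j=\E[X_j|V]+\nu\rho_0\,a_j^T\tilde Y_{\mathrm s}+\sqrt{v_j}\,Q_j^{*},
\label{regr}
\end{equation}
where $v_j=\nu-\nu^2\rho_0^2a_j^TP^{-1}a_j$. Each of $Q_i^{*}$ and $Q_j^{*}$
is standard Gaussian and independent of all the measurements. The receivers
observe very little. Writing $X$ for all the states, we have
\begin{equation}
\frac1nI(X,Y_{\mathrm s};V)\le\frac{M}{2\sigma^2}\le\eta. \label{Vsmall}
\end{equation}

\textit{The costs}: Write $\hat d_i$, $\hat d_u$ and $\hat d_0$ for the value
of $(D_j-v_j)/(\nu\rho_0)^2$ at the receivers attached to $Y_i$, $\bar Y_u$
and $\sum_u\bar Y_u$. Call the last of these receivers RTO $0$. Let
$\ell_i=L_{i,0}$ for the privacy cost and $\ell_i=R_i$ for the communication
cost, and define
\[
\Psi=\frac1k\sum_i\big(p\,\hat d_i+\omega(2\ell_i+\log p)\big)
+\sum_u\big(\tfrac12-\epsilon b_u\big)\hat d_u+\tfrac12\hat d_0 .
\]
This is a constant plus a combination of distortions and of the $\ell_i$ with
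positive computable coefficients.

\textit{Lower bound on $\Psi$}: Take any code of blocklength $n$. For each
value of $V$, it is a protocol of the kind studied in Section~\ref{SecOuter}
for the measurements $\tilde Y_{\mathrm s}$. Let $d_i$, $d(a)$ and $h_i(r)$
now denote the quantities of that section averaged over $V$. By (\ref{regr}),
$\hat d_i\ge d_i$. In the same way, $\hat d_u$ and $\hat d_0$ are at least
$d(a)$, with $a$ the $u$th unit vector and the all-ones vector respectively.

For the leakage, (\ref{regr}) gives
\begin{equation}
\frac1nI(X_i;J,V)=-\log\rho-h_i(r_i). \label{leak}
\end{equation}
This exceeds $L_{i,0}$ by at most $n^{-1}I(X_i;V|J)$, which is at most $\eta$
by (\ref{dep}) and (\ref{Vsmall}). For the rate, the transcript is determined
by the messages of sender $i$ together with the measurements and randomness of
all other RTOs. Hence
\[
R_i\ge\frac1nI(Y_i;J|Y_{-i},V)\ge-\frac12\log P_{ii}-h_i(0).
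\]
Since $h_i$ is nondecreasing, in both cases
$2\ell_i+\log p\ge-2h_i(2\eta)-O(\eta)$.

Apply Theorem~\ref{ThOuter} with $r=2\eta$ for each value of $V$. Replacing
$S_u$ by $S_u+2\eta I$ in (\ref{o1}) and (\ref{o3}) costs $O(\eta)$. The three
bounds then combine to the expectation of $\Phi$ at these shifted matrices.
Averaging over $V$ gives
\begin{equation}
\Psi\ge\inf_S\Phi(S)-O(\eta), \label{low}
\end{equation}
where the infimum is over $n\times n$ matrices.

\textit{Upper bound on $\Psi$ via a one-round scheme}: Let each $S_u$ have its
eigenvalues in $\{s_0,s_1\}$, so that $S_u^{-1}\succ pI$. The receivers are
silent. Sender $i=(u,l)$ uses the test channel
\[
U_i=(S_u^{-1}-pI)^{1/2}\,Y_i+N_i
\]
on its block of $n$ measurements, where the $N_i$ are independent standard
Gaussian vectors. Given $(U,V)$, the inverse covariance of the senders' blocks
is $\bS^{-1}+\bD$ on the cluster sums $(\bar Y_u)_u$. It is $S_u^{-1}$ on the
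combinations within cluster $u$ that are orthogonal to the sum. So the cluster
sums have conditional covariance $\bO(S)$, and
\[
(1-k^{-1})S_u\preceq\Cov(Y_i|U,V)=(1-k^{-1})S_u+k^{-1}\Omega_{uu}\preceq S_u .
\]

Let the receivers estimate their states from $U$ alone. Observing $V$ adds at
most $\sigma^{-2}I$ to the inverse of $\Cov(X|U)$, and $\Cov(X|U)\preceq I$.
Ignoring $V$ therefore raises each $D_j$ by at most $\sigma^{-2}$, and each
$\hat d$ by $O(\eta)$. By (\ref{leak}) with $U$ in place of $J$, and by
(\ref{Vsmall}),
\begin{align*}
\frac2nI(X_i;U,V)+\log p&\le-\tau(\log S_u)+O(\eta),\\
\frac2nI(Y_i;U_i)+\log p&\le
\tau\big(\log(I+p^{-1}(S_u^{-1}-pI))\big)+\log p+2\eta
=-\tau(\log S_u)+2\eta .
\end{align*}

For the privacy cost, each sender announces a finite quantization of $U_i$.
Quantization cannot increase the leakage, and the distortions converge to
those above as it becomes finer. This is a code of blocklength $n$.

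For the communication cost, treat each block of $n$ samples as one symbol and
use the Berger-Tung scheme without binning \cite{Berger,Tung}. With test
channels that act independently on the $Y_i$, it attains asymptotically the
distortion of estimation from $U$ at any rates above $I(Y_i;U_i)$ per symbol.
The Gaussian case follows from the finite-alphabet case by quantizing the
inputs and outputs of the test channels.

In both cases we obtain one-round codes with
\begin{equation}
\Psi\le\Phi(S)+O(\eta). \label{up}
\end{equation}

\textit{Conclusion}: Multiply $\Psi$ by $2/(\epsilon w^2)$ and drop its
constant term. By (\ref{Phi}), (\ref{low}), (\ref{up}) and $\eta=\epsilon^2$,
the two estimates of the theorem hold with error $O(\epsilon)$ and a
computable real $C_0$. Choose $\epsilon$ so that this error is at most
$\delta/2$.

It remains to make the data rational. All terms of a cost are nonnegative, so
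changing each weight by a factor close to $1$ changes the cost of every code
by a factor equally close to $1$. Since $0\le\alpha_n(G)\le N$, we can compute
rational weights and a rational $C_0$ that add an error of at most $\delta/2$
for every $n$.
\end{IEEEproof}

\begin{remark}
The encoders in \cite{SKTP,SP} are deterministic. The resulting estimates of
$C^L$ and $C^R$ hold under that restriction as well. The Berger-Tung code is
deterministic, and it satisfies
$L_{i,0}\le R_i+n^{-1}I(X_i;Y_{-i},V)=R_i+O(\eta)$.
\end{remark}

\subsection{From Turing Machines to Graphs}

A nonlocal game consists of finite sets $\mathcal{X}$ of questions and
$\mathcal{O}$ of answers, a rational distribution $\pi$ on $\mathcal{X}^2$,
and a set $\mathcal{L}\subset\mathcal{X}^2\times\mathcal{O}^2$ of losing
outcomes. A \emph{measurement} is a family of complex positive semidefinite
matrices, indexed by $\mathcal{O}$, whose sum is $I$. It is \emph{projective}
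if the matrices are projections. Given measurements $(E_{x,a})_a$ and
$(E'_{y,b})_b$ of a common size for all questions $x$ and $y$, define the
\emph{loss}
\[
\sum_{(x,y,a,b)\in\mathcal{L}}\pi(x,y)\,\tau(E_{x,a}E'_{y,b}).
\]
This is the probability of losing for two players who share a maximally
entangled state and apply $E$ and the transpose of $E'$.

We use $\mathrm{MIP}^{*}=\mathrm{RE}$ \cite{JNVWY} in the following form.
\emph{From a Turing machine one can compute a nonlocal game with two
properties. If the machine halts, the infimum of the loss over projective
measurements of all finite sizes is $0$. If it does not halt, the loss is at
least $1/2$ for all measurements.} The first property says that the
synchronous value is $1$; see also \cite{GH}. The second holds because the
entangled value is at most $1/2$.

\begin{IEEEproof}[Proof of Theorem \ref{ThMain}]
Given a machine and its game, let $G$ have vertex set
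$\{1,2\}\times\mathcal{X}\times\mathcal{O}$. Join $(m,x,a)$ to $(m,x,a')$
whenever $a\ne a'$. Also join $(1,x,a)$ to $(2,y,b)$ whenever
$(x,y,a,b)\in\mathcal{L}$ and $\pi(x,y)>0$, and call these the losing edges.
Let $q=2|\mathcal{X}|$ and $T_{m,x}=\sum_a\Pi_{m,x,a}$. Since
$\Pi_u^2=\Pi_u$, (\ref{fG}) becomes
\begin{equation}
g:=q-f_G(\Pi)=\sum_{m,x}\|I-T_{m,x}\|^2
+2\sum_{\text{losing edges}}\tau(\Pi_{1,x,a}\Pi_{2,y,b}). \label{gap}
\end{equation}

Suppose that the machine halts. Projective measurements with small loss then
make (\ref{gap}) arbitrarily small. A complex projection can be viewed as a
real projection of twice the size, with the same normalized traces. Hence
$\alpha_\infty(G)=q$.

Suppose that the machine does not halt, and take any projections. For each
$(m,x)$, write $T=T_{m,x}$ and let $\Theta=\max(T,I)^{-1/2}$, defined through
the eigenvalues of $T$. The matrices $\Theta\Pi_{m,x,a}\Theta$ sum to
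$\min(T,I)$. Adding the positive part of $I-T$ to one of them gives a
measurement. Since $\|I-\Theta\|\le\frac12\|I-T\|$, each of its matrices is
within $2\sqrt g$ of the corresponding projection. All the matrices have norm
at most $1$, so the loss of these measurements is at most
$g/2+4|\mathcal{O}|^2\sqrt g$. The loss is at least $1/2$, which forces
$g\ge g_0:=(9|\mathcal{O}|^2)^{-2}$. Hence $\alpha_\infty(G)\le q-g_0$.

Apply Theorem~\ref{ThGraph} with $\delta=g_0/5$, divide all weights by
$\delta$, and let $t=(C_0-q)/\delta$. Then
\begin{equation}
C^L,\,C^R\le t+1\quad\text{if the machine halts},\qquad
C^L,\,C^R\ge t+4\quad\text{otherwise}. \label{sep}
\end{equation}
An algorithm for (a) would decide the halting problem. So would an algorithm
for (b): run the machine and the list in parallel, until the machine halts or
a listed number exceeds $t+2$.

Given $n_0$ as in (c), Theorem~\ref{ThGraph} shows that
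$\max_{n\le n_0}\alpha_n(G)\ge q-3\delta$ if the machine halts. Otherwise this
maximum is at most $q-5\delta$. Each $\alpha_n(G)$ is the maximum of a
rational polynomial on an explicit compact algebraic set, so it can be
computed to any accuracy. This again decides the halting problem.

The lower bounds hold for every number of rounds and the upper bounds use one
round, which proves the last assertion.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{ThBT}]
Take the network and the communication cost in (\ref{sep}), and use its
measurements as the $M$ sources. Their covariance matrix is rational and
positive definite. The cost puts weights $\lambda_j$ on the distortions of the
receivers and weights $\mu_i$ on the rates of the senders. Let
$\lambda=\sum_j\lambda_j$ and $\zeta=1/(2\lambda)$, and consider the objective
\[
\sum_j\lambda_j\Big(D_j'+2\sigma^2(1+\zeta^{-1})R_j\Big)+\sum_i\mu_iR_i .
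\]

Take any code with messages $J$, and let $\hat X_j=\E[X_j|J]$ and
$\hat Z_j=\E[Z_j|J]$. The noise $Z_j$ is independent of the messages of all
encoders other than $j$, so $I(Z_j;J)\le nR_j$. The Gaussian distortion-rate
bound gives $\|\hat Z_j\|^2\le\sigma^2(1-e^{-2R_j})\le2\sigma^2R_j$. Using
$\|\hat X_j\|\le1$ and $2\|\hat Z_j\|\le\zeta+\zeta^{-1}\|\hat Z_j\|^2$, we
get
\[
D_j'\ge1+\sigma^2-\|\hat X_j+\hat Z_j\|^2
\ge\sigma^2+\|X_j-\hat X_j\|^2-\zeta-2\sigma^2(1+\zeta^{-1})R_j .
\]
The same messages, with the estimates $\hat X_j$, form a one-round code for the
RTOs. So the objective is at least $\lambda\sigma^2+C^R-1/2$. If the machine
does not halt, this is at least $\lambda\sigma^2+t+7/2$.

If the machine halts, use the Berger-Tung codes that give the upper bound in
(\ref{sep}). In them the receivers are silent, and $\hat X_j$ is computed from
$J$ alone. Reproducing $Y_j$ by $\hat X_j$ gives $D_j'=\sigma^2+D_j$ and
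$R_j=0$. So the infimum of the objective is at most $\lambda\sigma^2+t+1$. An
approximation within $1$ distinguishes the two cases.
\end{IEEEproof}

\subsection{Illustration}

The effect of blocklength can be seen without any appeal to undecidability.
Let $\mathsf{x}=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and
$\mathsf{z}=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, and
consider the Mermin-Peres square \cite{Mermin,Peres}
\[
\begin{array}{ccc}
\mathsf{x}\otimes I & I\otimes\mathsf{x} & \mathsf{x}\otimes\mathsf{x}\\
I\otimes\mathsf{z} & \mathsf{z}\otimes I & \mathsf{z}\otimes\mathsf{z}\\
\mathsf{x}\otimes\mathsf{z} & \mathsf{z}\otimes\mathsf{x} &
\mathsf{xz}\otimes\mathsf{zx}.
\end{array}
\]
Its entries are real symmetric $4\times4$ matrices that square to $I$. The
entries in each row or column commute. Their product is $I$, except in the
last column, where it is $-I$.

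Let $G$ have $24$ vertices, one for each row or column together with an
assignment of signs to its three entries that has the corresponding product.
Join two vertices if they assign different signs to a common entry. No
assignment of nine signs satisfies all six products, so $\alpha_1(G)\le5$. The
projections onto the joint eigenspaces are orthogonal along every edge, and
they sum to $I$ for each row and column. So $\alpha_4(G)\ge6$.

With $\delta=1/4$, Theorem~\ref{ThGraph} gives a network in which
$C_4^L\le C_1^L-1/2$. In this network a single round of quantized linear
Gaussian messages, on blocks of four samples, is strictly better than every
protocol that treats the samples one at a time. This is so however many rounds
and bits the latter uses.

\section{Concluding Remarks}\label{SecCR}

We have shown that the closed-form tradeoff for two RTOs has no computable
extension to all linear Gaussian networks with public communication. The
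obstruction is present in the utility-privacy tradeoff and in the
rate-distortion tradeoff separately, and it carries over to Gaussian
multiterminal source coding. It comes from the freedom of different encoders
to use noncommuting linear maps on a block of samples.

The networks in the proof are large and specially constructed, and their size
grows with the accuracy required. The results therefore do not determine
whether the region is computable for a fixed number of RTOs, such as three.
Nor do they rule out good approximations for networks with the structure of
actual grids. Finally, our statements about blocklength concern block codes.
Whether zero-delay codes with memory can recover the gain shown in the
illustration remains open.

\end{document}
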